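# Causal vs. anticausal factorisations of logistic and generalised linear networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when two causal graphs define the same statistical model if every variable follows a canonical generalised linear regression on its parents. The result covers logistic, softmax, Poisson and Gaussian variables in any combination, as well as the second order models that Causal Maximum Entropy (CMAXENT) produces on subsets of the real line. We show that two graphs are equivalent exactly when they are Markov equivalent and have the same *rigid* variables with the same parents. In a logistic network, a variable is rigid when it has at least three parents. We also give a polynomial-time criterion for one model to contain another, and prove that the distribution identifies the equivalence class for almost all parameters. Finally, we prove the analogue of Meek's conjecture for these networks, except for one type of variable, for which we show that it fails.

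## 1 Introduction

A basic task in machine learning and statistics is to learn a causal graph from observational data. With linear Gaussian mechanisms or unrestricted probability tables, the limits of this task are known: two directed acyclic graphs (DAGs) define the same model if and only if they are Markov equivalent [24]. Many datasets fit neither setting. An epidemiologist may record binary diagnoses, counts and continuous measurements, and model them with logistic, Poisson and linear regressions. Such models are used under the names sigmoid belief networks [16], multi-logit networks [6], additive Bayesian networks [13] and generalised linear DAG models [26].

Heckerman and Geiger [9] observed in 1995 that, with such regressions, Markov equivalent graphs can define different models. Which graphs, then, define the same one? The answer tells the epidemiologist which arrows the data can support. To our knowledge the question has remained open even when all variables are binary.

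Previous work treats particular cases. Janzing, Sun and Schölkopf [12], following [23], proposed to infer the causal order from second order exponential models. They proved identifiability for one binary and one real variable, and used an OR gate to show that some orders of four or more binary variables differ. Full identifiability is known for Poisson networks [17], Gaussian networks with equal variances [18] and continuous generalised linear networks [26]. Bodik and Chavez-Demoulin [1] and Zeng et al. [27] give conditions for identifiability in other parametric and mixed models. Most recently, Mishra and Mitra [15] oriented edges between ordinal and exponential family variables that take at least three values each. None of these results describes the equivalence classes of networks with binary or free-variance Gaussian variables, in which only some edges can be oriented. Such descriptions exist for two classes of continuous additive noise models [10, 19], and they are the closest precedents for the form of our results.

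Our starting point is the analysis of merged predictors by Garrido Mejia, Blöbaum, Schölkopf and Janzing [4]. They apply CMAXENT to the same moments in two causal orders, and obtain logistic regression in one and Linear Discriminant Analysis (LDA) in the other. Both solutions couple the variables bilinearly. What distinguishes them is the normalising function that each step of the entropy maximisation leaves on the causes. We make this comparison between arbitrary orders of an arbitrary graph, and find exactly which normalisers can be absorbed by a change of order.

We make three contributions.

- We give a necessary and sufficient graphical condition for one network model to contain another. This determines all the causal orders that the method of [12] accepts, for generic parameters and scalar variables.
- We characterise equivalent graphs, both by invariants and by edge reversals, and show that the equivalence class is generically identifiable.
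- We extend Chickering's theorem on Meek's conjecture [3] to these networks, and locate its one exception.

Section 2 defines the models. Section 3 compares the causal and anticausal direction for a single mechanism, and Section 4 treats arbitrary graphs. Section 5 discusses the scope of the results. The appendices contain the proofs.

## 2 Notation and preliminaries

### 2.1 Notation

All graphs are DAGs on a finite set $V$, and $\mathrm{pa}_G(v)$ is the set of parents of $v$. We call $H$ an *I-map* of $G$ if every d-separation of $H$ holds in $G$. An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{pa}(u)\cup\{u\}$.

For an order $\pi$ of $V$, let $\mathrm{pre}(v)$ be the set of nodes before $v$. The *minimal I-map* $G_\pi$ has an edge $a\to v$ when $a\in\mathrm{pre}(v)$ and $a,v$ are d-connected in $G$ given $\mathrm{pre}(v)\setminus\{a\}$. It can be computed in polynomial time.

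Each variable $X_v$ has a base measure $\mu_v$ with support $D_v$, a feature vector $t_v$, and one of three types. These are fixed and do not depend on the graph.

- **Categorical.** $D_v$ is finite with $|D_v|\ge2$, $\mu_v$ is counting measure, and $t_v$ lists the indicators of all categories except a reference category. Binary variables are of this type, with $D_v=\{0,1\}$ and $t_v(x)=x$.
- **First order.** $D_v\subseteq\mathbb R$, $|D_v|\ge3$, $t_v(x)=x$, and $\int e^{\eta x}\,d\mu_v<\infty$ for all $\eta\in\mathbb R$.
- **Second order.** $D_v\subseteq\mathbb R$, $|D_v|\ge3$, $t_v(x)=x$, and the interior $I_v$ of $\{\gamma:\int e^{\gamma x^2}d\mu_v<\infty\}$ is non-empty.

Densities are taken with respect to the product of the base measures.

### 2.2 Causal Maximum Entropy networks

CMAXENT [11, 23] visits the variables in causal order and maximises the conditional entropy of each one given its parents. We constrain $\mathbb E[t_v]$, the cross moments $\mathbb E[t_vt_u^\top]$ with the parents and, for second order variables, $\mathbb E[X_v^2]$. The corresponding exponential family consists of the kernels

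$$
k_v(x_v\mid x_{\mathrm{pa}(v)})=\exp\!\big(\eta_v^\top t_v(x_v)+\gamma_vx_v^2-A_v(\eta_v)\big),\qquad
\eta_v=b_v+\sum_{u\in \mathrm{pa}(v)}w_{vu}\,t_u(x_u). \tag{1}
$$

The term $\gamma_vx_v^2$, with $\gamma_v\in I_v$, is present only for second order variables. We suppress the dependence of the normaliser $A_v$ on $\gamma_v$. The biases $b_v$ and weights $w_{vu}$ are unrestricted. The parameters $\theta$ of a graph $G$ range over an open convex set $\Theta_G$. We write $P_\theta$ for the law with density $p_\theta=\prod_vk_v$, and

$$\mathcal M(G)=\{P_\theta:\theta\in\Theta_G\}.$$

Categorical variables give logistic and softmax regression. First order variables give Poisson regression, binomial regression and linear regression with known variance.

A second order variable is **Gaussian** if one of its kernels is a normal law. Its family then consists of all normal laws, and we take $\mu_v$ to be Lebesgue measure. Thus "Gaussian" always means that the variance is free. A second order variable with $|D_v|=3$ is **ternary**. A variable is **small** if it is categorical or ternary. A small variable without parents can have any positive distribution.

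We assume throughout that either every second order variable is Gaussian or bounded, or every first order variable is bounded. The first case contains all networks of the regressions just listed. The second contains the scalar models of [12]. The assumption is used only in Appendix D.

## 3 A single mechanism

### 3.1 The causal direction

Let $\mathcal Q$ be the space of polynomials of degree at most two in the features. By (1),

$$\log p_\theta=Q-\sum_vA_v(\eta_v)\quad\text{for some } Q\in\mathcal Q .$$

A normaliser that lies in $\mathcal Q$ can be absorbed into $Q$. This happens for Gaussian variables, whose normaliser is quadratic. It also happens when every function of the parents lies in $\mathcal Q$.

Accordingly, we call a set of variables **saturated** if it is empty, consists of one small variable, or consists of two categorical variables. A node is **flexible** in $G$ if it is Gaussian, or if it is small and its parent set is saturated. Then

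$$v\text{ flexible}\ \Longrightarrow\ \log k_v\in\mathcal Q. \tag{2}$$

All other nodes are **rigid**, and we record them with their parents:

$$\mathrm{Rig}(G)=\{(r,\mathrm{pa}_G(r)):r\text{ is rigid in }G\}.$$

For the next statement, let all categorical variables be binary, so that all features are scalar. Appendix A shows that this case suffices. A function of $x_N=(x_a)_{a\in N}$ is *canonical in* $u\in N$ if it has the form

$$x_u\Big(b+\sum_{a\in N\setminus\{u\}}w_ax_a\Big)+\gamma x_u^2+g(x_{N\setminus\{u\}}),$$

where $g$ is arbitrary and $\gamma=0$ if $u$ is first order. A log density must have this form if $u$ is to come last among the nodes of $N$.

**Proposition 1 (Normalisers that cannot be absorbed).** *For every unsaturated set $N$ there is $\rho>0$ with the following property. Let $F\in C^3(\mathbb R)$, let $c\in\mathbb R$, and let $q\in\mathbb R^N$ have no zero entry. If $F''F'''$ has no zero on $[c-\rho\|q\|,\,c+\rho\|q\|]$, then $F(c+q^\top x_N)$ is canonical in no $u\in N$.*

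*Remark 2.* If $F$ is analytic and is not a polynomial of degree at most two, the hypothesis holds for some $c$ and all small $q$ without zero entries. This applies to the normaliser of every kernel that is not normal. For example, a logistic effect with three independent binary causes must in general come after all of them.

### 3.2 The anticausal direction

Now let a small variable $Y$ be coupled bilinearly to its effects $X_N$. Summing over $Y$ leaves a term of the form $\log\sum_y\exp(y(c+q^\top x_N))$ in the log density of the effects. In the example of [4], this term is what makes the covariates of LDA a Gaussian mixture. It has the opposite sign to a causal normaliser, but Proposition 1 applies to it as well.

Together, the two directions restrict the orders in which a network can be factorised. Call an order $\pi$ **valid** for $G$ if $\mathcal M(G)$ is contained in the model of the complete DAG with order $\pi$. Partition $V$ into the **blocks** of $G$:

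- the set $\Gamma$ of Gaussian nodes;
- the set $S$ of flexible small nodes;
- one singleton for each rigid node.

An order **respects** a partition if $u$ precedes $c_k$ whenever $u\to c_1\to\dots\to c_k$ is a path of $G$ and $c_1,\dots,c_k$ lie in one block that does not contain $u$.

**Proposition 3 (Mechanisms cannot be reversed across blocks).** *Every valid order for $G$ respects the blocks of $G$.*

## 4 Arbitrary graphs

### 4.1 Inclusion of models

In a large graph, terms of the two signs could conceivably cancel and produce unexpected factorisations. Our main result rules this out, apart from a null set of parameters.

**Theorem 4 (Inclusion of network models).** *Let $G$ and $H$ be DAGs, and let $\pi$ be any topological order of $H$. The following are equivalent.*

1. *The set $\{\theta\in\Theta_G:P_\theta\in\mathcal M(H)\}$ has positive Lebesgue measure.*
2. *$\mathcal M(G)\subseteq\mathcal M(H)$.*
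3. *$G_\pi$ is a subgraph of $H$ and $\mathrm{Rig}(G_\pi)=\mathrm{Rig}(G)$.*

Inclusion can therefore be decided in polynomial time. When $H$ is complete, the theorem says that a generic distribution of $\mathcal M(G)$ has a factorisation (1) in the order $\pi$ exactly when $\mathrm{Rig}(G_\pi)=\mathrm{Rig}(G)$.

### 4.2 Equivalence and identifiability

Let $u\to v$ be a covered edge and put $C=\mathrm{pa}(u)$. We call its reversal **admissible** in three cases:

- $u$ and $v$ are Gaussian;
- $u$ and $v$ are small and $C$ is empty;
- $C=\{z\}$ and $u,v,z$ are categorical.

**Theorem 5 (Equivalence of network models).** *The following are equivalent.*

1. *$\mathcal M(G)=\mathcal M(H)$.*
2. *$G$ and $H$ have the same skeleton and v-structures, and $\mathrm{Rig}(G)=\mathrm{Rig}(H)$.*
3. *A sequence of admissible reversals transforms $G$ into $H$.*

**Corollary 6 (Generic identifiability).** *For almost every $\theta\in\Theta_G$, the DAGs with the fewest edges among those whose model contains $P_\theta$ are exactly the DAGs equivalent to $G$.*

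Two logistic networks are thus equivalent if and only if they are Markov equivalent and every node with at least three parents in either graph has the same parents in the other. The $n!$ complete DAGs on $n\ge3$ binary variables form one Markov equivalence class, but they define $n!/6$ different models. Only the order of the first three variables is lost.

*Remark 7 (The null set cannot be removed).* As [4] recalls, the predictor of LDA is itself logistic. Let $Y$ be uniform on $\{-1,1\}$, let $X\mid Y\sim\mathcal N(Y,1)$, and draw $Y'$ from the posterior of $Y$ given $X$. The joint density is proportional to

$$\exp(-x^2/2+xy+xy')/\cosh x,$$

which is symmetric in $y$ and $y'$. It belongs to the models of both $Y\to X\to Y'$ and $Y'\to X\to Y$, with all weights non-zero. These two graphs are not equivalent.

### 4.3 What remains unidentified?

**Corollary 8 (Orientation across blocks).** *Suppose that no variable is ternary. Then $\mathcal M(G)=\mathcal M(H)$ if and only if $G$ and $H$ are Markov equivalent and agree on the direction of every edge between different blocks of $G$.*

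This is the interventional Markov equivalence of Hauser and Bühlmann [7], with the empty set and the blocks as targets. At the population level, observational data from a generic network orient as many edges as one experiment on each block would.

Suppose in addition that no two Gaussian nodes are adjacent. All undetermined edges then lie inside $S$. Every node of $S$ has at most two parents, so greedy colouring in a topological order colours $S$ with three colours. Every edge inside $S$ has exactly one endpoint in the first colour class, or exactly one in the second. Two experiments therefore determine the graph, whatever its size. With unrestricted probability tables, a complete graph on $n$ nodes needs $\lceil\log_2n\rceil$ experiments in the worst case [8].

### 4.4 Moving between nested models

Meek conjectured, and Chickering [3] proved, that every I-map of a DAG can be reached by adding edges and reversing covered edges. In our networks a covered reversal can change the model, so only admissible reversals may be used.

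**Theorem 9 (Meek's conjecture for generalised linear networks).** *Suppose that no variable is ternary. Then $\mathcal M(G)\subseteq\mathcal M(H)$ if and only if there is a sequence of DAGs from $G$ to $H$ in which each step is an edge addition or an admissible reversal.*

*Remark 10 (Ternary variables are an exception).* Let $a,b$ be binary and $v$ ternary. Let $G$ be $a\to v\to b$, and let $H$ be complete with order $(a,b,v)$. Neither graph has a rigid node, so $\mathcal M(G)\subseteq\mathcal M(H)$ by Theorem 4. A sequence from $G$ to $H$ would contain exactly one addition. Before it, the graph is Markov equivalent to $G$, so $v$ has a child. After it, the graph is a triangle in which admissible reversals only exchange the first two nodes. Hence $v$ never becomes the sink, and $H$ is not reached.

## 5 Discussion

The contrast between logistic regression and LDA extends to a complete description of equivalence and inclusion for the networks (1). Beyond Markov equivalence, the only further invariant is the collection of rigid nodes with their parents. In particular, an edge between a Gaussian and a non-Gaussian variable is generically identifiable, and so is every edge at a count variable.

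This matters for structure learning. A search over Markov equivalence classes merges graphs that the likelihood can distinguish, while reporting a single DAG asserts directions that it cannot. Theorem 5 gives the appropriate search space and Theorem 9 gives moves between its nested elements.

Our results concern the population distribution without hidden variables, and we give no finite-sample guarantees. Some earlier results, such as [15, 18], hold at every parameter value in their model classes. Remark 7 shows that this is impossible in ours. We have not treated non-canonical links, families whose linear parameter is restricted, such as the Gamma family, or the vector-valued domains allowed in [12].

## A Known facts and first reductions

We use the following facts about DAGs.

- **(G1)** A density factorises along $G$ if and only if it satisfies the conditional independences given by d-separation in $G$. The graph $G_\pi$ is an I-map of $G$ [14, 20].
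- **(G2)** Two nodes outside $Z$ are d-connected given $Z$ if and only if they are joined by a walk whose interior visits are colliders exactly when they lie in $Z$ [21].
- **(G3)** Two DAGs are Markov equivalent if and only if they have the same skeleton and v-structures [24]. If $H$ is an I-map of $G$, its skeleton contains that of $G$, and a triple that is unshielded in both graphs is a collider in both or in neither. Indeed, a set that separates two nodes in $H$ separates them in $G$, and it contains the middle node of such a triple exactly when that node is a non-collider.
- **(G4)** Reversing a covered edge gives a Markov equivalent DAG. If $G\ne H$ are Markov equivalent, some covered edge of $G$ has the opposite direction in $H$ [2].
- **(G5)** If $H$ is an I-map of $G$, a sequence of edge additions and covered reversals leads from $G$ to $H$, through DAGs of which $H$ is an I-map [3].
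- **(G6)** If two nodes are d-connected given $Z$, their partial correlation given $Z$ is non-zero in some linear Gaussian model on the graph [5, 22].

Given an order, a **$v$-walk** is a walk from $v$ to a node of $\mathrm{pre}(v)$ that never returns to $v$, and whose interior visits are colliders exactly when they lie in $\mathrm{pre}(v)$. By (G2), every parent of $v$ in $G_\pi$ is the end of a $v$-walk. Conversely, every node of $\mathrm{pre}(v)$ that a $v$-walk visits is such a parent, since we can stop the walk at its first visit.

**Subgraphs.** Setting weights to zero shows that a valid order for $G$ is valid for every subgraph of $G$. Isolated nodes are independent of all others and can be ignored.

**Reduction to binary variables.** The inclusion $\mathcal M(G)\subseteq\mathcal M(H)$ survives when every categorical variable is replaced by a binary one. To see this, take a distribution in the binary version of $\mathcal M(G)$. Replace each value $1$ of a categorical node, independently, by a uniformly chosen non-reference category. The result lies in $\mathcal M(G)$, because the original bit is the sum of the features. Hence it lies in $\mathcal M(H)$.

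Its conditionals along a topological order of $H$ are the binary conditionals multiplied by the splitting probabilities. Restricting each categorical variable to the reference category and one other shows that the binary conditionals have the form (1) with the parents of $H$.

Rigidity does not depend on the number of categories. We may therefore assume scalar features when proving Proposition 3 and the implication $2\Rightarrow3$ of Theorem 4. In a valid order, the log density of $X_{\mathrm{pre}(v)\cup\{v\}}$ is then canonical in $v$. Whenever we use this, the densities are continuous, so identities that hold almost everywhere hold on the whole support.

## B Proof of Proposition 1

Choose $\min(4,|D_a|)$ points of $D_a$ for each $a\in N$. Let $\rho$ be the largest norm of a point of the resulting grid.

Consider a mixed divided difference on this grid, of order $m_a$ in $x_a$ and of total order $m$. By the Hermite–Genocchi formula, its value on $F(c+q^\top x_N)$ is $\prod_a q_a^{m_a}/m_a!$ times an average of values of $F^{(m)}$ on $[c-\rho\|q\|,c+\rho\|q\|]$. This is non-zero for $m=2$ and $m=3$.

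If $u$ is first order, take the second divided difference in $x_u$. It annihilates every function canonical in $u$.

Otherwise $\sum_{a\in N}(|D_a|-1)\ge3$. This is clear if $|N|\ge3$. If $|N|=2$, the two variables are not both binary. If $N=\{u\}$, then $u$ is second order and not ternary. We can therefore take $m=3$ with $m_u\ge1$. This difference annihilates quadratic polynomials and functions that do not depend on $x_u$, hence every function canonical in $u$. ∎

## C Proof of Proposition 3

### C.1 Rigid nodes

Suppose that a rigid node $r$ precedes one of its parents $u$. There are three cases.

*The kernels of $r$ are normal.* Then $r$ is first order and its kernels have a fixed variance $\sigma^2$. Keep only $u\to r$, with non-zero weight. The variance of $X_r$ exceeds $\sigma^2$. But $r$ comes first, so validity requires it to equal $\sigma^2$.

*The kernels are not normal and $N=\mathrm{pa}(r)$ is unsaturated.* Keep only the edges into $r$. The last node $a$ of $N\cup\{r\}$ belongs to $N$, and the joint log density must be canonical in $a$. Fixing $x_r$ shows that $A_r(b+w^\top x_N)$ is canonical in $a$ for all $b,w$. The function $A_r$ is analytic and, since the kernels are not normal, not quadratic. This contradicts Proposition 1 and Remark 2.

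*The set $\mathrm{pa}(r)$ is saturated.* Then $u$ is small and $r$ is not. Keep only $u\to r$, and choose $P(X_u=y)\propto\exp(cy+A_r(b+wy))$. Up to a constant, the log density of $X_r$ is

$$bx+\gamma_rx^2+F(c+wx),\qquad F(s)=\log\sum_{y\in D_u}e^{sy}.$$

It must be canonical in $r$ for all $c,w$. The set $\{r\}$ is unsaturated and $F$ is not quadratic, so this contradicts Proposition 1.

### C.2 The Gaussian block

Take a shortest path $u\to c_1\to\dots\to c_k$ that violates the condition for $\Gamma$. Then $c_k$ precedes $u$, and $u$ precedes $c_1,\dots,c_{k-1}$. Keep only this path, with non-zero weights. We have $X_{c_k}=\alpha X_u+\xi$, where $\alpha\ne0$ and $\xi$ is an independent normal variable.

By validity $X_{c_k}$ is normal. Dividing characteristic functions shows that $X_u$ is normal. As $u\notin\Gamma$, the node $u$ is first order with a fixed variance $\sigma^2$. Now $\mathrm{Var}(X_u\mid X_{c_k})<\sigma^2$, whereas validity requires equality.

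### C.3 The block of flexible small nodes

**Lemma 11 (Chains of small variables).** *Let $c_0\to\dots\to c_k$ be a chain of small variables with scalar features and positive weights. Put $F_z(\eta)=\log P(X_{c_k}=z\mid\eta_{c_0}=\eta)$. These functions are analytic, and $F_z''\not\equiv0$ for some $z$. If $k\ge1$, there are $z,z'$ such that neither $F_z$ nor $F_z-F_{z'}$ is a polynomial.*

*Proof.* Analyticity is clear because all sums are finite. For $k=0$ we have $F_z''=-A_{c_0}''<0$.

Let $k\ge1$, and let $L$ be the transition matrix from $c_0$ to $c_k$, with values listed in increasing order. Each one-step matrix has positive entries and positive $2\times2$ minors. By the Cauchy–Binet formula, so does $L$. Its first and last rows are therefore different probability vectors. Choose $z$ where the last row is larger and $z'$ where it is smaller.

As $\eta\to\pm\infty$, the law of $X_{c_0}$ concentrates on its largest or smallest value. So $F_z$ and $F_z-F_{z'}$ each have finite and distinct limits at $\pm\infty$, and cannot be polynomials. ∎

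Take a shortest path $u\to c_1\to\dots\to c_k=d$ that violates the condition for $S$. Again $d$ precedes $u$, and $u$ precedes the other nodes of the path. The node $u$ is small, because it is a parent of a node of $S$. Since $u\notin S$, the set $N=\mathrm{pa}(u)$ is unsaturated. By Appendix C.1, all of $N$ precedes $u$.

Keep only the edges into $u$ and the path, with positive weights on the path. The nodes of $N\cup\{d\}$ come first, and their log density is

$$\sum_{a\in N}\log k_a(x_a)+F_{x_d}(b+w^\top x_N).$$

Take $z,z'$ from Lemma 11. If the last of these nodes is some $a\in N$, then $F_z(b+w^\top x_N)$ is canonical in $a$ for all $b,w$. If the last is $d$, then $(F_z-F_{z'})(b+w^\top x_N)$ is affine in $x_N$ for all $b,w$. Both conclusions contradict Proposition 1. ∎

## D From positive measure to inclusion

Marginalising an unbounded variable need not preserve analytic dependence on the parameters. We avoid this difficulty by reading the kernels off the joint density.

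**Lemma 12 (Analytic dichotomy).** *The set $E=\{\theta\in\Theta_G:P_\theta\in\mathcal M(H)\}$ is null or equal to $\Theta_G$. In the second case, the parameters $\psi(\theta)$ of $P_\theta$ in $\mathcal M(H)$ are unique and analytic in $\theta$.*

*Proof.* Number the nodes $1,\dots,n$ in a topological order of $H$. The statistics in the kernel (1) of $v$ are linearly independent modulo functions that do not depend on $x_v$. Hence there is a linear map $L_v$, built from finitely many point evaluations, that recovers their coefficients from any linear combination of them plus such a function. Define

$$f_n=\log p_\theta,\qquad \psi_v=L_vf_v,\qquad f_{v-1}=f_v-\log k_v(\,\cdot\,;\psi_v).$$

Step $v$ is defined unless $v$ is second order and the coefficient $\gamma$ in $\psi_v$ lies outside $I_v$. The set $\Omega$ on which all steps are defined is open. On $\Omega$, the functions $\psi_v$ and $f_v(x)$ are analytic in $\theta$ for every $x$.

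If $\theta\in E$, downward induction shows that the recursion recovers the kernels of any representation of $P_\theta$ in $\mathcal M(H)$. Thus that representation is unique, and

$$E=\{\theta\in\Omega:f_0(x)=0\text{ for all }x\}. \tag{3}$$

We claim that $E$ is closed in $\Theta_G$. Let $\theta$ be a limit of points of $E$, and suppose that steps $n,\dots,v+1$ are defined at $\theta$. By continuity, $f_v$ is the combination of statistics with coefficients $\psi_v$, plus a function of $x_1,\dots,x_{v-1}$. Since $p_\theta=e^{f_v}\prod_{u>v}k_u$, the function $e^{f_v}$ is the density of $X_1,\dots,X_v$. For second order $v$, the law of $X_v$ given its predecessors is therefore almost surely proportional to $e^{\eta x+\gamma x^2}\mu_v(dx)$. We must show that $\gamma\in I_v$.

If $v$ is bounded, then $I_v=\mathbb R$. If $v$ is Gaussian, integrability gives $\gamma<0$.

In the remaining case, all first order variables are bounded by our standing assumption. We show that every $X_u$ is then sub-Gaussian under $P_\theta$. Only second order $u$ needs an argument. Choose $\delta>0$ with $\gamma_u+2\delta\in I_u$. Bound the numerator below using $\eta x\le\delta x^2+\eta^2/(4\delta)$, and bound the denominator using Jensen's inequality. This gives

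$$\mathbb E\big[e^{\delta X_u^2}\mid X_{\mathrm{pa}_G(u)}\big]
=\frac{\int e^{\eta_ux+(\gamma_u+\delta)x^2}d\mu_u}{\int e^{\eta_ux+\gamma_ux^2}d\mu_u}\le e^{C(1+\eta_u^2)}.$$

By Jensen's inequality again, $(\delta,C)$ can be replaced by $(s\delta,sC)$ for any $0<s\le1$. Induction along $G$ now proves sub-Gaussianity.

Conditioning on the predecessors of $v$, we obtain $\int e^{\eta x+(\gamma+\varepsilon)x^2}d\mu_v<\infty$ for some $\eta$ and some $\varepsilon>0$. Then $\int e^{(\gamma+\varepsilon/2)x^2}d\mu_v<\infty$, so $\gamma\in I_v$. It follows that $\theta\in\Omega$, and (3) and continuity give $\theta\in E$.

Finally, suppose that $E$ has positive measure. It then meets some connected component $\Omega_0$ of $\Omega$ in positive measure. By (3) and analyticity, $\Omega_0\subseteq E$. The closure of $\Omega_0$ in $\Theta_G$ is connected and lies in $E\subseteq\Omega$, so it equals $\Omega_0$. Since $\Theta_G$ is connected, $\Omega_0=\Theta_G$. ∎

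## E Proof of Theorem 4

Lemma 12 proves $1\Leftrightarrow2$.

### E.1 Sufficiency of the graphical condition

The implication $3\Rightarrow2$ follows from the next lemma with $K=G_\pi$.

**Lemma 13 (Refactorising the flexible nodes).** *If $K$ is an I-map of $G$ and $\mathrm{Rig}(K)=\mathrm{Rig}(G)$, then $\mathcal M(G)\subseteq\mathcal M(K)$.*

*Proof.* A density $p$ of $\mathcal M(G)$ factorises along $K$ by (G1). The factors of the rigid nodes are the same in both factorisations. Cancelling them and using (2) gives, almost everywhere,

$$\prod_{v\text{ flexible}}p(x_v\mid x_{\mathrm{pa}_K(v)})=e^{Q(x)},\qquad Q\in\mathcal Q.$$

Let $v$ be the last flexible node in a topological order of $K$. Only its own factor involves $x_v$, so this factor is proportional to $e^Q$ as a function of $x_v$. It therefore has the form (1). For Gaussian $v$, integrability forces $\gamma_v<0$, and for small $v$ there is no restriction to check. The weights of non-parents vanish, because the factor does not depend on them.

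As $v$ is flexible in $K$, the logarithm of its factor lies in $\mathcal Q$. We divide by this factor and repeat. ∎

### E.2 Separating the blocks

For a set $B$ of nodes, let $G^B$ be the subgraph of $G$ that keeps only the edges pointing to nodes of $B$.

**Lemma 14 (Walks stay in one block).** *Suppose that $\pi$ respects some partition of the nodes of a DAG $G$, and let $v$ lie in the block $B$. Then every $v$-walk lies in $G^B$. In particular, $v$ has the same parents in $G_\pi$ and in $(G^B)_\pi$.*

*Proof.* We first make an observation. If the endpoint of a directed path precedes all its other nodes, then the path lies in one block. Otherwise, its last node outside the block of the endpoint would have to precede the endpoint.

Cut a $v$-walk at its visits $y_0=v,y_1,\dots,y_m$ to $\mathrm{pre}(v)\cup\{v\}$. The interior nodes of each piece are non-colliders and come after $v$. Each piece thus consists of two directed paths leaving a common top node, one of which may be trivial. Assume inductively that $y_{i-1}\in B$, and consider the piece from $y_{i-1}$ to $y_i$.

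- If the top is an interior node, the observation applies to both directed paths. The whole piece lies in $B$.
- If the top is $y_{i-1}$, then $i=1$, because $y_1,\dots,y_{m-1}$ are colliders. The node $y_1$ precedes $v$, so again the whole piece lies in $B$.
- If the top is $y_i$, then $i=m$. The observation shows that all nodes of the piece except possibly its top lie in $B$.

In each case every edge of the piece points to a node of $B$, and $y_i\in B$ if $i<m$. ∎

From now on we assume scalar features. If $\pi$ is valid, Proposition 3 allows us to apply Lemma 14 to the blocks of $G$. For a rigid node $r$, the graph $G^{\{r\}}$ is a star whose leaves precede $r$. Hence

$$\mathrm{pa}_{G_\pi}(r)=\mathrm{pa}_G(r). \tag{4}$$

### E.3 Every edge of the minimal I-map is needed

**Lemma 15 (No edge can be dropped).** *If $\mathcal M(G)\subseteq\mathcal M(H)$ and $\pi$ is a topological order of $H$, then $G_\pi$ is a subgraph of $H$.*

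*Proof.* Let $a\to v$ be an edge of $G_\pi$, let $B$ be the block of $v$, and put $Z=\mathrm{pre}(v)\setminus\{a\}$. By Lemma 14, $a$ and $v$ are d-connected given $Z$ in $G^B$. It suffices to find a distribution in $\mathcal M(G^B)$ under which $X_a$ and $X_v$ are dependent given $X_Z$. For rigid $v$, this follows from (4) by choosing a non-zero weight.

Let $B=\Gamma$. The non-Gaussian nodes are roots of $G^\Gamma$. Given these roots, the Gaussian variables in $\mathrm{pre}(v)\cup\{v\}$ are jointly normal with constant covariance. Their means are affine in the roots and, by Proposition 3, involve only roots that precede $v$. The conditional of $X_v$ given its predecessors is thus a linear regression whose coefficients do not depend on the laws of the roots. They are the coefficients we would obtain with normal roots. By (G6), the coefficient of $x_a$ can be made non-zero.

Let $B=S$. All non-isolated nodes of $G^S$ are small. As in the classical completeness proof for d-separation [5], we reduce to a tree. Take a subgraph with the fewest edges in which $a$ and $v$ are d-connected given $Z$. It is the union of an active path $\sigma$ and, for each collider $c$ of $\sigma$, a directed path $\delta_c$ from $c$ that meets $Z$ exactly at its end. The path $\delta_c$ may be trivial.

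No $\delta_c$ meets $\sigma$ again. Otherwise, take the topologically earliest such $c$, and reroute $\sigma$ along $\delta_c$ to the first meeting point. The new path is active. The bypassed edge into $c$ lies on no $\delta_{c'}$, by the choice of $c$, so it could be deleted. The paths $\delta_c$ are also pairwise disjoint. Otherwise, we could reroute $\sigma$ through the first meeting point of two of them and delete the edges of $\sigma$ between the two colliders.

Give all edges positive weights, and condition on $X_Z$, with value $z_c$ at the end of $\delta_c$. Let $y_0,\dots,y_m$ be the values of the successive non-colliders of $\sigma$, including its endpoints. Their joint law is proportional to

$$\prod_{i=0}^m h_i(y_i)\prod_{i=1}^m e^{J_i(y_{i-1},y_i)},\qquad h_i>0 .$$

If the two nodes are adjacent, $J_i(y,y')=wyy'$. If a collider $c$ lies between them, $J_i(y,y')=F_{z_c}(b_c+wy+w'y')$, with $F_{z_c}$ as in Lemma 11 for the chain $\delta_c$.

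Choose $z_c,b_c$ with $F''_{z_c}(b_c)\ne0$, and take $w,w'$ small. The $2\times2$ minors of each matrix $e^{J_i}$ are then non-zero and of one sign. By Cauchy–Binet, the same holds for the joint probability matrix of $(y_0,y_m)$. This matrix has rank at least two, which is the required dependence. ∎

### E.4 Flexible nodes remain flexible

**Lemma 16 (No new rigid nodes).** *If $\pi$ is valid for $G$, every node of $S$ has a saturated parent set in $G_\pi$.*

*Proof.* By Lemma 14, we may replace $G$ by $G^S$ and discard the nodes that are not small, since they are isolated. All nodes are now small and flexible in $G$.

Suppose that some node has an unsaturated parent set in $G_\pi$. Let $v$ be the last such node and $N$ its parent set. Delete from $G$ all edges at the nodes of $\mathrm{pre}(v)\setminus N$. No $v$-walk visits these nodes, so $N$ is unchanged. The other parent sets of $G$ and $G_\pi$ can only shrink. We continue to call the graph $G$.

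Validity and (G1) give $\mathcal M(G)\subseteq\mathcal M(G_\pi)$. Let $c$, $\gamma$ and $(q_a)_{a\in N}$ be the bias, quadratic coefficient and weights of $v$ in this second representation. By Lemma 12 they are analytic in $\theta$. No $q_a$ vanishes identically, by Lemma 15 applied to $G_\pi$ with the edge $a\to v$ removed.

When all weights of $G$ are zero, $(c,\gamma,q)=(b_v,\gamma_v,0)$. Choose such a parameter with $A_v''(b_v)A_v'''(b_v)\ne0$. Then choose a sufficiently close $\theta$ at which every $q_a$ is non-zero. By continuity, $A_v(c+q^\top x_N)$, with quadratic coefficient $\gamma$, satisfies the hypothesis of Proposition 1.

By (2), $\log p_\theta$ lies in $\mathcal Q$, and so do the log kernels in $G_\pi$ of all nodes after $v$. Subtract these and the log kernel of $v$ from $\log p_\theta$. What remains is the log density of $X_{\mathrm{pre}(v)}$. The nodes of $\mathrm{pre}(v)\setminus N$ are isolated, so the log density of $X_N$ is

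$$Q(x_N)+A_v(c+q^\top x_N),\qquad Q\in\mathcal Q.$$

By validity this is canonical in the last node $u$ of $N$. So is $Q$, because $u$ is small. Their difference is then canonical in $u$, contrary to Proposition 1. ∎

Now assume statement 2 of Theorem 4. Then $\pi$ is valid, and Lemma 15 shows that $G_\pi$ is a subgraph of $H$. Rigid nodes keep their parents by (4). The nodes of $S$ remain flexible by Lemma 16, and Gaussian nodes are always flexible. Hence $\mathrm{Rig}(G_\pi)=\mathrm{Rig}(G)$, which completes the proof. ∎

## F Proofs of the results on equivalence

We first record a consequence of Theorem 4 and (G3).

**(I)** If $\mathcal M(G)\subseteq\mathcal M(H)$, the skeleton of $H$ contains that of $G$. If the skeletons are equal, then $H=G_\pi$, so the two graphs have the same v-structures and $\mathrm{Rig}(G)=\mathrm{Rig}(H)$.

**Proof of Theorem 5.** The implication $1\Rightarrow2$ follows from (I), applied in both directions. The implication $2\Rightarrow1$ follows from Lemma 13.

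An admissible reversal changes the parents of two nodes, and both are flexible before and after it. With (G4), this gives $3\Rightarrow2$.

For $2\Rightarrow3$, let $G\ne H$. By (G4), some covered edge $u\to v$ of $G$ is reversed in $H$. It suffices to show that its reversal is admissible, since we can then use induction on the number of differing edges.

The nodes $u$ and $v$ have different parents in the two graphs, so they are flexible in both. A flexible node with a Gaussian parent is Gaussian. Hence $u,v$ are both Gaussian or both small.

Suppose that they are small and that $C=\mathrm{pa}_G(u)$ is non-empty. Since $C\cup\{u\}$ is saturated, $C=\{z\}$ with $z,u$ categorical. In $H$, the sink of the triangle on $u,v,z$ is $u$ or $z$. This sink has $v$ as a parent in $H$ but not in $G$, so it is flexible. It is categorical and has two parents in the triangle, so both are categorical. Thus $v$ is categorical and the reversal is admissible. ∎

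**Proof of Corollary 6.** There are finitely many DAGs. By Theorem 4, outside a null set of parameters, $P_\theta\in\mathcal M(H)$ holds exactly when $\mathcal M(G)\subseteq\mathcal M(H)$. By (I) and Theorem 5, such an $H$ has at least as many edges as $G$, with equality exactly when it is equivalent to $G$. ∎

**Proof of Corollary 8.** Without ternary variables, a covered reversal is admissible exactly when the edge lies inside $\Gamma$ or inside $S$. Such reversals preserve the blocks, so Theorem 5 gives necessity. Conversely, under the stated condition, the covered edge supplied by (G4) lies inside a block. We reverse it and use induction. ∎

## G Proof of Theorem 9

Additions enlarge the model and admissible reversals preserve it, which proves one direction.

For the other, let $\mathcal M(G)\subseteq\mathcal M(H)$, and let $\pi$ be a topological order of $H$. By Theorem 4 it suffices to reach $G_\pi$ and then add the remaining edges of $H$. We force the sequence in (G5) to be admissible by adding auxiliary roots, a device familiar from the study of interventions [25].

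For each block $B$ of $G$, add a root $s_B$ with an edge to every node of $B$. Call the result $G^*$, and extend $\pi$ by placing the new roots first. The extended order respects the partition into the old blocks and the singletons $\{s_B\}$.

Let $H^*$ be the minimal I-map of $G^*$ in this order. A root cannot be a collider, so a $v$-walk can visit $s_B$ only at its end. Lemma 14 therefore shows that the new roots have no parents in $H^*$, and that

$$\mathrm{pa}_{H^*}(v)=\mathrm{pa}_{G_\pi}(v)\cup\{s_B\}\qquad\text{for }v\in B.$$

Take the sequence from $G^*$ to $H^*$ given by (G5), and let $K$ be any graph in it. Its skeleton lies between those of $G^*$ and $H^*$.

*Edges between blocks have a fixed direction.* Let $u,v\in V$ lie in different blocks and be adjacent in $K$. Say $u\to v$ in $H^*$, with $v\in B$. The triple $s_B,v,u$ is unshielded in both graphs and is a collider in $H^*$. By (G3), $u\to v$ in $K$.

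*Nodes of $S$ keep saturated parent sets within $V$.* Let $v\in S$ and $T=\{v\}\cup(\mathrm{pa}_K(v)\cap V)$. A node of $T\setminus S$ is a parent of $v$ in $G_\pi$, by the previous paragraph. It is therefore categorical and precedes $v$. So all nodes of $T$ are categorical, and the last node $y$ of $T$ lies in $S$.

Every other $a\in T$ is d-connected to $y$ in $K$ given $\mathrm{pre}(y)\setminus\{a\}$, either by an edge or by the path $a\to v\leftarrow y$. The same d-connection holds in the I-map $H^*$, so $a$ is a parent of $y$ in $G_\pi$. Since $y$ is flexible in $G_\pi$, we get $|T|\le3$.

Now delete the auxiliary roots from every graph in the sequence, and omit the steps that become trivial. Each remaining reversal is covered and lies inside $\Gamma$ or inside $S$. In the latter case, its endpoints are categorical and have at most one common parent, which is categorical too. Every reversal is thus admissible, and the sequence leads from $G$ to $G_\pi$. ∎
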